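\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\na}[1]{\|#1\|_{\alpha}}

\begin{document}
\title{A Short Convergence Proof for Local Stochastic Bilevel Optimization
with Momentum-Based Variance Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated Bilevel Optimization combines inexact inner solutions, stochastic noise and client drift. Convergence proofs usually balance these errors in a weighted potential function. In this paper, we give a short proof, with no potential function, of the main theorem of Li, Huang and Huang (2022): the $\tilde O(\epsilon^{-1.5})$ complexity of FedBiOAcc. We measure every error in one norm on trajectories, and three estimates reduce the coupling between the errors to one scalar inequality. We keep the algorithm and its hyper-parameters, and our constant is no larger than the original one. One correction to the statement is necessary: if the hyper-gradient oracle has bias $G$, the bound must contain an additive term of order $G^2$. We prove it with $4G^2$ and show by an example that the factor $4$ cannot be replaced by a number below $1$.
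\end{abstract}

\section{Introduction}
In a bilevel problem, the objective is evaluated at the solution of a second optimization problem. In Federated Learning, the data belong to clients who communicate only occasionally. Li, Huang and Huang~\cite{lhh22} studied the combination in which every client has its own inner problem, and proposed the variance-reduced algorithm FedBiOAcc. Their main result (Theorem~2 there, stated in full as Theorem~4) bounds the mean squared gradient over $T$ iterations by $O(T^{-2/3}\ln T)$.

Its proof takes seven lemmas and imports another from~\cite{yang21}. It derives separate recursions for the two momentum errors, the inner variable error and the momentum drift. It then combines them, round by round, in a potential function with four components.

Our proof rests on three observations. First, averaging commutes with the momentum recursion, so both momentum errors are covered by one lemma about a momentum that is never averaged. Second, if the inner variable is compared with the minimizer at the \emph{averaged} outer variable, communication does not enter its recursion. Third, the momentum drift is a sum of increments over one communication period, so it needs no recursive estimate. Each error is then controlled by the speed of the iterates, and the speed is controlled by the errors. This loop has gain at most $1/2$. Our contributions are the following:
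\begin{enumerate}
\item We prove the convergence theorem of FedBiOAcc from three short estimates and the usual descent inequality. The proof covers every hyper-parameter choice allowed in~\cite{lhh22}, recovers the explicit constant, and imports no convergence lemma.
\item We show that the bound printed in~\cite{lhh22} is false for biased oracles, and we supply the missing term, which is sharp up to a factor $4$. When the bias is zero, our theorem implies the printed one as it stands.
\end{enumerate}

\noindent\textbf{Organization.} Section~2 reviews earlier work and Section~3 fixes the setting. Section~4 presents the algorithm and the plan of the proof. Section~5 states the results and Section~6 concludes. Appendix~A contains elementary facts about the constants, and Appendix~B proves the theorem.

\medskip
\noindent\textbf{Notations.} $\|\cdot\|$ is the Euclidean or spectral norm. There are $M$ clients, and a symbol without a client index is a stack $a=(a^{(1)},\dots,a^{(M)})$. Maps act on stacks client by client. We write $\bar a=\frac1M\sum_m a^{(m)}$, also viewed as a constant stack, and $a^\perp=a-\bar a$. For a random stack, and for a sequence of stacks or scalars, we put
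\[
|a|^2=\frac1M\sum_{m=1}^M\E\|a^{(m)}\|^2,\qquad
\na{a}^2=\sum_{t=1}^{T-1}\alpha_t|a_t|^2,
\]
where $\alpha_t$ is the learning rate. Both are $L^2$ norms, and $|\bar a|^2+|a^\perp|^2=|a|^2$.

\section{Related Works}
\noindent\textbf{Bilevel Optimization.} Ghadimi and Wang~\cite{gw18} established the regularity of the hyper-gradient and analyzed its estimation by a Neumann series; Proposition~\ref{prop:reg} is a routine variant of their estimates. The rate $\tilde O(\epsilon^{-1.5})$ was obtained in~\cite{sustain,yang21} with the STORM estimator of Cutkosky and Orabona~\cite{storm}. The martingale recursion in our Lemma~\ref{lem:mom}, and its division by $\alpha_t$, come from~\cite{storm}.

\medskip
\noindent\textbf{Federated Learning.} Periodic averaging~\cite{fedavg} is commonly analyzed through the averaged iterate~\cite{stich}, and STEM~\cite{stem} combines it with STORM. The closest work to ours is~\cite{lhh22} and its successor~\cite{lhh23}. The latter treats a shared inner problem with a six-component potential, and also analyzes a modified algorithm for local inner problems. Shared inner problems are further studied in~\cite{gao22,huang22,zhang26}. It is standard in that setting to compare with the minimizer at the averaged outer variable~\cite{gao22,lhh23,zhang26}, and we borrow this choice. Gao's bounds for homogeneous clients~\cite{gao22} already contain an additive squared bias.

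Closing a loop of inequalities between weighted sequence norms is the small-gain argument, used in distributed optimization by Nedi\'c, Olshevsky and Shi~\cite{diging}. Xin, Khan and Kar~\cite{xin21} work with errors summed over time for a decentralized single-level STORM method. We apply this viewpoint to FedBiOAcc, and we know of no earlier proof of its theorem along these lines.

\section{Preliminaries}
\noindent\textbf{Bilevel Optimization.} Client $m$ has an outer function $f^{(m)}$ and an inner function $g^{(m)}$ of $z=(x,y)$. The goal is to minimize
\[
h(x)=\frac1M\sum_{m=1}^M h^{(m)}(x),\qquad h^{(m)}(x)=f^{(m)}(x,y^{(m)}_x),\qquad
y^{(m)}_x=\arg\min_y g^{(m)}(x,y).
\]
\begin{assumption}\label{as:fun}
Each $f^{(m)}$ is $C^1$. Each $g^{(m)}$ is $C^2$, $L$-smooth, and $\mu$-strongly convex in $y$. Moreover $h\ge h^*>-\infty$.
\end{assumption}
By the implicit function theorem, $x\mapsto y_x^{(m)}$ is $L/\mu$-Lipschitz and $\nabla h^{(m)}(x)=\Phi^{(m)}(x,y^{(m)}_x)$, where, omitting the client index,
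\[
\Phi=\nabla_xf-\nabla^2_{xy}g\,[\nabla^2_{yy}g]^{-1}\nabla_yf .
\]
For $0<\tau<1/L$, the Neumann estimator of $\Phi$ built from independent minibatches is
\[
\Phi(z;\xi)=\nabla_xf(z;\xi^f)-\nabla^2_{xy}g(z;\xi^g)\,
\tau\sum_{k=0}^{Q}\prod_{j=Q-k+1}^{Q}\big(\mathrm{Id}-\tau\nabla^2_{yy}g(z;\xi^j)\big)\,\nabla_yf(z;\xi^f).
\]
The sample $\xi$ also contains a minibatch for $\nabla_yg(z;\xi)$. We write $\tilde\Phi(z)=\E_\xi\Phi(z;\xi)$.

\begin{assumption}\label{as:lip}
Each $\nabla_yg^{(m)}(\cdot\,;\xi)$ is $L$-Lipschitz. For some $L_h\ge L$, each $\Phi^{(m)}$ and each $\Phi^{(m)}(\cdot\,;\xi)$ is $L_h$-Lipschitz.
\end{assumption}
These properties of $L$ and $L_h$ are also used in~\cite{lhh22}. The next proposition derives them from the usual smoothness conditions.

\begin{proposition}\label{prop:reg}
Suppose that $f$ is $L$-smooth, $\|\nabla f\|\le C_f$, $\|\nabla^2_{xy}g\|\le C_{xy}$, and that $\nabla^2_{xy}g$ and $\nabla^2_{yy}g$ are Lipschitz with constants $L_{xy}$ and $L_{yy}$. Suppose that the sampled functions have unbiased derivatives and obey the same bounds, including those on $g$ in Assumption~\ref{as:fun}. Then Assumption~\ref{as:lip} holds for every
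\[
L_h\ge L+C_fL_{xy}/\mu+C_{xy}\big(L/\mu+C_fL_{yy}/\mu^2\big).
\]
Also, $\Phi$ and $\Phi(\cdot\,;\xi)$ are bounded by $C_f(1+C_{xy}/\mu)$, and $\|\tilde\Phi-\Phi\|\le C_fC_{xy}(1-\tau\mu)^{Q+1}/\mu$.
\end{proposition}

\section{Federated Bilevel Optimization}
Algorithm~\ref{alg} is FedBiOAcc~\cite[Algorithm~3]{lhh22} in stacked notation, with communication period $I$. At a communication step the original overwrites $x_t$ by its average; we call the new value $x'_t$. The samples $\xi_t$ are i.i.d.\ over time. We need no independence between clients.

\begin{algorithm}[ht]
\caption{FedBiOAcc}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $c_\omega,c_\nu,\gamma,\eta,\delta,u,\sigma>0$ and a starting point $z_1=(x_1,y_1)$ common to all clients
\FOR{$t=1$ \textbf{to} $T$}
\STATE Draw $\xi_t$ and put $\alpha_t=\delta/(u+\sigma^2t)^{1/3}$
\IF{$t=1$}
\STATE $\omega_1=\nabla_yg(z_1;\xi_1)$, \quad $\hat\nu_1=\Phi(z_1;\xi_1)$
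\ELSE
\STATE $\omega_t=\nabla_yg(z_t;\xi_t)+(1-c_\omega\alpha_{t-1}^2)\big(\omega_{t-1}-\nabla_yg(z'_{t-1};\xi_t)\big)$
\STATE $\hat\nu_t=\Phi(z_t;\xi_t)+(1-c_\nu\alpha_{t-1}^2)\big(\nu_{t-1}-\Phi(z'_{t-1};\xi_t)\big)$
\ENDIF
\STATE If $I$ divides $t+1$, let $(x'_t,\nu_t)$ be the client average of $(x_t,\hat\nu_t)$; otherwise $(x'_t,\nu_t)=(x_t,\hat\nu_t)$
\STATE $z'_t=(x'_t,y_t)$, \quad $z_{t+1}=(x_{t+1},y_{t+1})=z'_t-\alpha_t(\eta\nu_t,\gamma\omega_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

At every step $\bar x_{t+1}=\bar x_t-\eta\alpha_t\bar\nu_t$. This is inexact gradient descent on $h$, so it suffices to bound $\na{\bar\nu-\nabla h(\bar x)}$. We use two unknowns: the speed $S$ of the iterates, and a number $Y$ that dominates the inner variable error. Up to noise, initial errors and small multiples of $\na{\bar\nu}$, they satisfy
\[
Y\le\beta S\quad\text{(Lemmas~\ref{lem:mom} and~\ref{lem:inner})},\qquad
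\beta S\le Y/2\quad\text{(Lemmas~\ref{lem:inner} and~\ref{lem:drift})}
\]
for an explicit constant $\beta$. This bounds $Y$, and with it the hyper-gradient error. Table~\ref{tab} shows what becomes of each part of the original proof.

\begin{table}[ht]
\centering\small
\caption{The two proofs, apart from the descent inequality that they share.}\label{tab}
\begin{tabular}{p{0.15\textwidth}p{0.41\textwidth}p{0.33\textwidth}}
\toprule
 & Proof in~\cite{lhh22} & This proof\\
\midrule
Momenta & Two different recursions (Lemmas 6, 7) & One estimate, used twice\\
Inner variable & An imported lemma, and a second recursion for communication steps (Lemma 8) & One expansion of a square\\
Client drift & An expanding recursion with memory, unrolled into triple sums (Lemmas 9, 10) & One sum and Cauchy--Schwarz\\
Assembly & A potential with four components (Lemma 12) & One scalar inequality\\
\bottomrule
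\end{tabular}
\end{table}

\section{Convergence Analysis}
\subsection{Additional Assumptions}
\begin{assumption}\label{as:noise}
The oracle $\nabla_yg(\cdot\,;\xi)$ is unbiased. For every iterate $z_t$ and a sample $\xi$ independent of it,
\[
|\nabla_yg(z_t;\xi)-\nabla_yg(z_t)|\le\sigma,\qquad
|\Phi(z_t;\xi)-\tilde\Phi(z_t)|\le\sigma,\qquad
|\tilde\Phi(z_t)-\Phi(z_t)|\le G .
\]
\end{assumption}
\begin{assumption}\label{as:het}
For all $x$, $\ \frac1M\sum_m\|\nabla h^{(m)}(x)-\nabla h(x)\|^2\le\zeta^2$.
\end{assumption}
Assumption~\ref{as:noise} is contained in Assumptions~4 and~6 of~\cite{lhh22}. The constant $\zeta$ of that paper bounds all the differences $\|\nabla h^{(m)}-\nabla h^{(j)}\|$, so it satisfies Assumption~\ref{as:het}. In the setting of Proposition~\ref{prop:reg}, a finite $\zeta$ exists automatically.

\subsection{Convergence Analysis for FedBiOAcc}
\begin{theorem}\label{thm}
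Let Assumptions~\ref{as:fun}--\ref{as:het} hold, and choose
\begin{gather*}
\delta=\frac{\sigma^{2/3}}{16IL_h},\qquad
c_\nu=320L_h^2+\frac{\sigma^2}{24\delta^3L_hI},\qquad
c_\omega=\frac{160L^2}{\mu}+\frac{\sigma^2}{24\delta^3L_hI},\\
u\ge\max\{2\sigma^2,c_\nu^{3/2}\delta^3,c_\omega^{3/2}\delta^3\},\quad
\gamma\le\min\Big\{1,\frac1{15L}\Big\},\quad
\eta\le\min\Big\{\frac{\mu}{16I^2},\frac{\mu\gamma}{960L_h^2},\frac{\mu^3\gamma}{40L_h^2}\Big\}.
\end{gather*}
Then for every $T\ge2$,
\begin{equation}\label{eq:main}
\frac1T\sum_{t=1}^{T-1}\E\|\nabla h(\bar x_t)\|^2\le
M_T\Big(\frac{u^{1/3}}{\delta T}+\frac{\sigma^{2/3}}{\delta T^{2/3}}\Big)+4G^2,
\end{equation}
where, with $C_y=|y_1-y_{x_1}|$ and $\Sigma=\sigma+G+\zeta$,
\[
M_T=\frac{2(h(x_1)-h^*)}{\eta}+\frac{2C_y^2}{\eta}+\frac{\gamma\sigma^2}{16\eta L^2\alpha_1}
+\frac{\gamma}{16}\Big(\frac{c_\omega^2\sigma^2}{L^2}+\frac{c_\nu^2\Sigma^2}{L_h^2}\Big)\frac{\delta^3\ln T}{\eta\sigma^2}.
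\]
\end{theorem}

\begin{remark}
Our conditions on the hyper-parameters are implied by those of~\cite[Theorem~4]{lhh22}. The constant there consists of two positive terms, which we do not need, plus
\[
\frac{2(h(x_1)-h^*)+2C_y^2}{\eta}+\frac{\gamma\sigma^2(u^{1/3}+\sigma^{2/3})}{16\eta L^2\delta}
+\Big(\frac{c_\omega^2\sigma^2}{8L^2}+\frac{c_\nu^2}{L_h^2}\Big(\frac{2\sigma^2}5+4G^2+\frac{3\zeta^2}8\Big)\Big)\frac{\delta^3\ln T}{\eta\sigma^2}.
\]
This dominates $M_T$ term by term, because $1/\alpha_1\le(u^{1/3}+\sigma^{2/3})/\delta$, $\gamma\le1$ and $\Sigma^2\le3(\sigma^2+G^2+\zeta^2)$.
\end{remark}

The bound printed in~\cite{lhh22} has no additive $G^2$ term, so it tends to zero for fixed $Q$. That cannot be correct.

\begin{proposition}\label{prop:bias}
For every $Q$ and $\tau\in(0,1/2)$ there is a problem satisfying our assumptions and those of~\cite{lhh22}, with $G=(1-\tau)^{Q+1}$, on which FedBiOAcc has $\|\nabla h(\bar x_t)\|^2=G^2$ for all $t$.
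\end{proposition}
\begin{proof}
Take identical clients with exact derivatives, so that any $\sigma>0$ is admissible. For $x,y\in\mathbb R$ let
\[
g(x,y)=\tfrac12(y-x)^2,\qquad f(x,y)=\sin y-(1-G)\sin x .
\]
Proposition~\ref{prop:reg} applies with $\mu=1$ and $L=2$. Here $y_x=x$ and $h(x)=G\sin x$. Since $\tau\sum_{k=0}^Q(1-\tau)^k=1-G$, the estimator is $\Phi(z;\xi)=(1-G)(\cos y-\cos x)=\Phi(z)-G\cos y$. Both oracles vanish at $(0,0)$. The algorithm started there never moves, and $h'(0)=G$.
\end{proof}

\begin{remark}
The missing term is lost in Lemma~6 of~\cite{lhh22}, where a cross term is discarded although its conditional mean is not zero. The claimed complexity is unaffected. In the setting of Proposition~\ref{prop:reg}, $L_h$ and $\sigma$ can be chosen independently of $Q$, and $G$ decays geometrically in $Q$. Hence $Q=O(\ln(1/\epsilon))$ and $T=\tilde O(\epsilon^{-1.5})$ make the right side of~\eqref{eq:main} at most $\epsilon$.
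\end{remark}

\section{Conclusion}
We proved the convergence theorem of FedBiOAcc, with its original hyper-parameters and a constant no larger than the original, by closing one loop in a norm on trajectories. The only addition to the bound is the term $4G^2$, whose order is unavoidable.

\appendix
\section{Preliminaries}
\begin{proof}[Proof of Proposition~\ref{prop:reg}]
Both $\Phi$ and $\Phi(\cdot\,;\xi)$ have the form $\nabla_xf-\nabla^2_{xy}g\,P\,\nabla_yf$. In the first case $P=H^{-1}$ with $H=\nabla^2_{yy}g$, so $P$ is bounded by $1/\mu$ and is $L_{yy}/\mu^2$-Lipschitz. In the second case the corresponding constants are at most $\tau\sum_k(1-\tau\mu)^k\le1/\mu$ and $\tau^2L_{yy}\sum_kk(1-\tau\mu)^{k-1}\le L_{yy}/\mu^2$. The product rule gives the stated bound and Lipschitz constant. By independence $\E P=H^{-1}-H^{-1}(\mathrm{Id}-\tau H)^{Q+1}$, which gives the bias.
\end{proof}
If the sampled inner functions are not strongly convex, replace $1-\tau\mu$ by $1+\tau L$ in the two finite sums. Assumption~\ref{as:lip} then still holds, with a constant that depends on $Q$.

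We next collect the arithmetic of the hyper-parameters. Put $\alpha_0=\alpha_1$ and
\[
\Lambda=16IL_h,\quad K=\frac{L_h}{\mu}\ge1,\quad \lambda=\sqrt{\frac\gamma\eta},\quad
A=\sqrt{\frac{\ln T}{\Lambda^{3}}},\quad
\beta=\max\Big\{\frac4{\sqrt{c_\nu}},\frac{4L}{\mu\sqrt{c_\omega}}\Big\}.
\]
\begin{proposition}\label{prop:par}
For $c\in\{c_\nu,c_\omega\}$ and $1\le j\le t$, the choices in Theorem~\ref{thm} give:
\begin{itemize}
\item[(a)] $\Lambda\alpha_t\le1$, \ $c\alpha_t^2\le1$, \ $c\ge\frac23\Lambda^2$ \ and \ $c_\nu\le2\Lambda^2$;
\item[(b)] $\alpha_t^{-1}-\alpha_{t-1}^{-1}\le c\alpha_t/2$, \ $\sum_{k=j}^{t-1}\alpha_k\le2(t-j)\alpha_t$ \ and \ $\sum_{k=1}^{T-1}\alpha_k^3\le A^2$;
\item[(c)] $\eta IK\le1/120$, \ $K^2\eta/\gamma\le1/175$ \ and \ $L_h/\sqrt\mu\le\lambda/\sqrt{960}$;
\item[(d)] $\beta\Lambda\le5K$, \ $\beta\gamma\sqrt{\mu L}\le2/11$ \ and \ $\beta L_h\le\lambda/70$.
\end{itemize}
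\end{proposition}
\begin{proof}
With $n_t=t+u/\sigma^2\ge3$ we have $\alpha_t=\Lambda^{-1}n_t^{-1/3}$, $c_\nu=320L_h^2+\frac23\Lambda^2$ and $c_\omega=160L^2/\mu+\frac23\Lambda^2$. Together with $u\ge c^{3/2}\delta^3$, this gives (a).

The first claim of (b) follows from $n^{1/3}-(n-1)^{1/3}\le\frac13(n-1)^{-2/3}\le\frac13n^{-1/3}$ for $n\ge3$. For the second, sum $n^{-1/3}\le2((n+1)^{2/3}-n^{2/3})$ and use $n_t^{2/3}-n_j^{2/3}\le(t-j)n_t^{-1/3}$. The third is $\sum_{k<T}1/n_k\le\ln T$.

The claims of (c) come from the three bounds on $\eta$: multiply the first two, multiply the last two, and rearrange the second. In particular $\lambda\ge13$.

For (d), $c\ge\frac23\Lambda^2$ gives $\beta\Lambda\le5K$. From $c_\nu\ge(22L_h)^2$ and $c_\omega\ge160L^2/\mu$ we get $\beta\le\max\{2/(11L_h),1/\sqrt{10\mu}\}$. Now use $\gamma\le1$ and $\gamma^2L\le1/15$ for the second claim, and $\lambda\ge13$ and (c) for the third.
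\end{proof}

\section{Proof for the FedBiOAcc Algorithm}
The labels (a)--(d) refer to Proposition~\ref{prop:par}. Let $t_1\le I$ be the first communication step. Put $\theta_t=1$ for $t\le t_1$ and $\theta_t=\Lambda\alpha_t$ for $t>t_1$, so that $\Lambda\alpha_t\le\theta_t\le1$ for all $t$. (The first round is singled out because the algorithm does not average the initial momenta.) The inner variable error and the speed are
\[
\Delta_t=y_t-y_{\bar x_t},\qquad
s_t=\frac1{\alpha_t}\Big(|z_{t+1}-z'_t|+\frac{|x_t^\perp|}{\theta_t}\Big).
\]
We work with the four numbers $S=\na{s}$, $N=\na{\bar\nu}$,
\[
R=\bigg(\frac{32C_y^2}{\gamma}+\frac{\sigma^2}{L^2\alpha_1}+\frac{c_\omega^2\sigma^2A^2}{L^2}+\frac{c_\nu^2\Sigma^2A^2}{L_h^2}\bigg)^{1/2},\qquad
Y=\frac{C_y}{\sqrt{\mu\gamma}}+\frac{K\eta}{\mu\gamma}N+\beta(S+R).
\]
They are finite, since the iterates are square integrable by induction. Since $\delta^3/\sigma^2=\Lambda^{-3}$, we have $M_T=2(h(x_1)-h^*)/\eta+\lambda^2R^2/16$.

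Let $z_t^*=(\bar x_t,y_{\bar x_t})$. The stack $\Phi(z_t^*)$ has entries $\nabla h^{(m)}(\bar x_t)$, so its average is $\nabla h(\bar x_t)$ and $|\Phi(z_t^*)^\perp|\le\zeta$. Assumptions~\ref{as:lip} and~\ref{as:noise} give
\begin{equation}\label{eq:ref}
|\tilde\Phi(z_t)-\Phi(z_t^*)|\le G+L_h\big(|x_t^\perp|+|\Delta_t|\big).
\end{equation}

\subsection{Bound for Momentum Errors}
Along the actual iterates, define an outer momentum that is never averaged:
\[
v_1=\Phi(z_1;\xi_1),\qquad
v_{t+1}=\Phi(z_{t+1};\xi_{t+1})+(1-c_\nu\alpha_t^2)\big(v_t-\Phi(z'_t;\xi_{t+1})\big).
\]
The averages $\bar v_t$ and $\bar\nu_t$ obey the same recursion from the same initial value, so $\bar v_t=\bar\nu_t$.

\begin{lemma}\label{lem:mom}
We have
\[
\na{\omega-\nabla_yg(z)}+L\na{x^\perp}\le\mu\beta(S+R),\qquad
\na{v-\tilde\Phi(z)}+L_h\na{x^\perp}\le L_h\beta(S+R).
\]
\end{lemma}
\begin{proof}
Let $(w,F,\ell,c)$ be $(\omega,\nabla_yg,L,c_\omega)$ or $(v,\tilde\Phi,L_h,c_\nu)$. Write $F_t$ for the oracle for $F$ with sample $\xi_t$, and put $a_t=c\alpha_t^2\le1$. Then $w_{t+1}=(1-a_t)w_t+\iota_t$, where
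\[
\iota_t=a_tF_{t+1}(z_{t+1})+(1-a_t)\big(F_{t+1}(z_{t+1})-F_{t+1}(z'_t)\big).
\]
Hence the error $e_t=w_t-F(z_t)$ satisfies
\[
e_{t+1}=(1-a_t)(e_t+J_t)+\chi_t,\qquad J_t=F(z_t)-F(z'_t),\qquad
\chi_t=\iota_t-\E[\iota_t\mid\xi_1,\dots,\xi_t].
\]
Here $|J_t|\le\ell|x_t^\perp|$. Centering does not increase an $L^2$ norm, so $|\chi_t|\le a_t\sigma+\ell|z_{t+1}-z'_t|$. Since $\chi_t$ is orthogonal to functions of $\xi_1,\dots,\xi_t$,
\[
|e_{t+1}|^2\le\big((1-a_t)|e_t|+|J_t|\big)^2+|\chi_t|^2 .
\]
Put $V_t=2|e_t|^2$ for $t\le t_1$ and $V_t=|e_t|^2$ for $t>t_1$. Then
\[
V_{t+1}\le(1-a_t)V_t+2|J_t|^2/\theta_t^2+2|\chi_t|^2\le(1-a_t)V_t+2\alpha_t^2(\ell s_t+c\sigma\alpha_t)^2 .
\]
For $t<t_1$ the first inequality holds because $J_t=0$, and for $t=t_1$ it follows from $(p+q)^2\le2p^2+2q^2$. For $t>t_1$ it follows from the convexity bound $((1-a)p+q)^2\le(1-a)p^2+q^2/a$ and $a_t\ge\frac23\theta_t^2$.

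Divide by $\alpha_t$, use $(1-a_t)/\alpha_t\le1/\alpha_{t-1}-c\alpha_t/2$ from (b), and sum over $t<T$. As $V_1\le2\sigma^2$,
\[
\frac c2\na{e}^2\le\frac{2\sigma^2}{\alpha_1}+2(\ell S+c\sigma A)^2\le2\ell^2(S+2R)^2 .
\]
Finally $|x_t^\perp|\le\alpha_ts_t\le s_t/\sqrt c$. Thus $\na e+\ell\na{x^\perp}\le4\ell(S+R)/\sqrt c$, which gives both claims.
\end{proof}

\subsection{Bound for Inner Variable Drift}
\begin{lemma}\label{lem:inner}
We have $\na{\Delta}\le\frac65Y$ and $\na{\omega}\le\frac{11}5\sqrt{\mu L}\,Y$.
\end{lemma}
\begin{proof}
Let $r_t=\nabla_yg(\bar x_t,y_t)$ and $\gamma_t=\gamma\alpha_t\le1/(16L)$. At every step,
\[
\Delta_{t+1}=\Delta_t-\gamma_t(r_t+\psi_t),\qquad
\psi_t=\omega_t-r_t+(y_{\bar x_{t+1}}-y_{\bar x_t})/\gamma_t .
\]
Lemma~\ref{lem:mom} gives $\na{\omega-r}\le\mu\beta(S+R)$. Since $y_x$ is $K$-Lipschitz, $\na\psi\le\mu\beta(S+R)+K\eta N/\gamma$.

On each client $r_t=H\Delta_t$, where $H$ is an average of Hessians along a segment, so it is symmetric with spectrum in $[\mu,L]$. Therefore $q_t=\frac1M\sum_m\E\langle r_t^{(m)},\Delta_t^{(m)}\rangle$ satisfies $\mu|\Delta_t|^2\le q_t$ and $|r_t|^2\le Lq_t$. Expanding the square,
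\begin{align*}
|\Delta_{t+1}|^2&\le|\Delta_t|^2-2\gamma_tq_t+\gamma_t\big(q_t+|\psi_t|^2/\mu\big)+2\gamma_t^2\big(Lq_t+|\psi_t|^2\big)\\
&\le|\Delta_t|^2-\tfrac78\gamma_tq_t+\tfrac98\gamma_t|\psi_t|^2/\mu .
\end{align*}
Summing gives $\sum_{t<T}\alpha_tq_t\le\frac97\big(C_y^2/\gamma+\na\psi^2/\mu\big)\le\frac97\mu Y^2$. Hence $\na\Delta\le\frac65Y$ and $\na r\le\frac65\sqrt{\mu L}\,Y$. It remains to add $\na{\omega-r}\le\mu Y\le\sqrt{\mu L}\,Y$.
\end{proof}

\subsection{Bound for Outer Variable Drift}
\begin{lemma}\label{lem:drift}
With $Z=S+R+\Lambda\na\Delta$, we have $S\le\eta N+\gamma\na\omega+\eta IZ$.
\end{lemma}
\begin{proof}
By~\eqref{eq:ref}, a sample $\xi$ independent of $z_t$ satisfies
\begin{equation}\label{eq:perp}
|\Phi(z_t;\xi)^\perp|\le\Sigma+L_h\big(|x_t^\perp|+|\Delta_t|\big).
\end{equation}
Replacing $z_t$ by $z'_t$ on the left costs at most another $L_h|x_t^\perp|$. The update reads
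\[
\hat\nu_{t+1}=(1-c_\nu\alpha_t^2)\nu_t+\big[\Phi(z_{t+1};\xi_{t+1})-\Phi(z'_t;\xi_{t+1})\big]+c_\nu\alpha_t^2\,\Phi(z'_t;\xi_{t+1}).
\]
Since $c_\nu\alpha_t^2\le1$ and $|\nu_{t+1}^\perp|\le|\hat\nu_{t+1}^\perp|$, it follows that
\[
|\nu_{t+1}^\perp|\le|\nu_t^\perp|+\alpha_tp_t,\qquad
p_t=2L_hs_t+c_\nu\alpha_t\big(\Sigma+L_h|\Delta_t|\big).
\]
From $c_\nu\Sigma A\le L_hR$ and $c_\nu\alpha_t\le2\Lambda$ we get $\na p\le2L_hZ$.

Let $W_t=\{k\ge1:t-I\le k<t\}$, and put
\[
d_t=\sum_{k\in W_t}\alpha_kp_k,\qquad D_t=d_t+|\hat\nu_1^\perp|\,\mathbf 1_{t\le t_1}.
\]
If $t>t_1$, the last communication step $k_0<t$ lies in $W_t$, and $\nu_{k_0}^\perp=x_{k_0+1}^\perp=0$. If $t\le t_1$, put $k_0=0$. In both cases $|\nu_j^\perp|\le D_t$ for $k_0<j\le t$, and $x_t^\perp=-\eta\sum_{k_0<j<t}\alpha_j\nu_j^\perp$. So (b) gives $|x_t^\perp|\le2\eta I\alpha_tD_t$, and
\[
s_t\le\eta|\bar\nu_t|+\gamma|\omega_t|+3\eta ID_t/\theta_t .
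\]
It suffices to show that $\na{D/\theta}\le Z/3$. By Cauchy--Schwarz and (b), $d_t^2\le2I\alpha_t\sum_{k\in W_t}\alpha_kp_k^2$. Each $k$ lies in at most $I$ of the sets $W_t$, and $\theta_t\ge\Lambda\alpha_t$. Hence
\[
\na{d/\theta}\le\frac{\sqrt2\,I}{\Lambda}\na p\le\frac{\sqrt2}8Z .
\]
By~\eqref{eq:perp} with $t=1$, the second part of $D$ contributes at most
\[
\sqrt{I\alpha_1}\,\big(\Sigma+L_h|\Delta_1|\big)\le\frac{\Sigma}{4\sqrt{L_h}}+\sqrt I\,L_h\na\Delta\le\frac Z8 ,
\]
where we used $R\ge c_\nu\Sigma A/L_h\ge\frac23\sqrt{\Lambda\ln2}\;\Sigma/L_h\ge2\Sigma/\sqrt{L_h}$. Finally $(\sqrt2+1)/8<1/3$.
\end{proof}

\subsection{Proof of Convergence Theorem}
\begin{proof}[Proof of Theorem~\ref{thm}]
Multiply Lemma~\ref{lem:drift} by $\beta$. By Lemma~\ref{lem:inner}, (c), (d) and $\beta(S+R)\le Y$,
\[
\beta S\le\beta\eta N+\tfrac25Y+\eta I(1+6K)Y\le\beta\eta N+\tfrac12Y .
\]
Insert this in the definition of $Y$ and absorb $Y/2$. Using (c), (d), $C_y\le R\sqrt{\gamma/32}$ and $\lambda\eta=\gamma/\lambda\le1$, we obtain
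\[
L_hY\le2\Big(\frac{L_hC_y}{\sqrt{\mu\gamma}}+\frac{K^2\eta}{\gamma}N+\beta L_h(R+\eta N)\Big)
\le2\Big(\frac1{175}+\frac1{70}\Big)(\lambda R+N)=\frac{\lambda R+N}{25}.
\]
The hyper-gradient error $\bar\nu_t-\nabla h(\bar x_t)$ is the client average of $v_t-\Phi(z_t^*)$. By (b), $\sum_{t<T}\alpha_t\le2T\alpha_T$. So~\eqref{eq:ref} and Lemmas~\ref{lem:mom} and~\ref{lem:inner} give
\begin{equation}\label{eq:err}
\na{\bar\nu-\nabla h(\bar x)}\le G\sqrt{2T\alpha_T}+\tfrac{11}5L_hY\le G\sqrt{2T\alpha_T}+\tfrac18(\lambda R+N).
\end{equation}

The gradient of $h$ is Lipschitz with constant $L_h(1+L/\mu)\le2KL_h$, and $2KL_h\eta\alpha_t\le\frac12$ by (a) and (c). Smoothness and the identity $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ yield
\[
h(\bar x_{t+1})\le h(\bar x_t)-\frac{\eta\alpha_t}2\Big(\|\nabla h(\bar x_t)\|^2+\tfrac12\|\bar\nu_t\|^2-\|\bar\nu_t-\nabla h(\bar x_t)\|^2\Big).
\]
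Take expectations, sum over $t<T$, and insert~\eqref{eq:err} using $(a+b+c)^2\le2a^2+4b^2+4c^2$:
\[
\na{\nabla h(\bar x)}^2\le\frac{2(h(x_1)-h^*)}\eta-\frac{N^2}2+4G^2T\alpha_T+\frac{\lambda^2R^2+N^2}{16}
\le M_T+4G^2T\alpha_T .
\]
The left side is at least $\alpha_T\sum_{t<T}\E\|\nabla h(\bar x_t)\|^2$. Dividing by $T\alpha_T$ and using $1/\alpha_T\le(u^{1/3}+\sigma^{2/3}T^{1/3})/\delta$ proves~\eqref{eq:main}.
\end{proof}

\end{document}
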